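\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}{\widehat n}
\newcommand{\hm}{\widehat m}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\hb}{\widehat\beta}

\begin{document}

\title{Optimal adaptive estimation of the tail index in the Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}

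\begin{abstract}
We estimate the tail index of the baseline distribution in the Cox model from right censored data. The regression parameter is unknown, the conditional law of the censoring time is unspecified and the covariates need only two moments. We determine the minimax rate in the Hall model and the price of adaptation to its second order parameter, and we attain both by a data-driven procedure. For bounded covariates, our exponent improves that of Grama and Jaun\^atre and requires no restriction on the hazard ratios. For unbounded covariates, the rate can be nearly parametric. The price of adaptation, known to be $\ln\ln n$ without covariates, depends on the design. Under proportional censoring it is $\ln\ln\ln n$ for Gaussian covariates, where we also find the exact adaptive minimax constant, and it is bounded when the linear predictor has an exponential left tail.
\end{abstract}

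\maketitle

\section{Introduction}

In the model of Cox \cite{Cox}, an individual with covariate $Z$ has hazard function $Wh_0$, where $W=e^{\beta\cdot Z}$ is the relative risk and $h_0$ is an unspecified baseline. We refer to \cite{AG} and \cite{ABGK} for the classical theory. The usual estimator of the baseline gives no information past the last observation. To extrapolate it, Grama and Jaun\^atre \cite{GJ} fit a Pareto tail with index $\theta$ above a threshold $\tau$, using a weighted form $\hth_\tau$ of the estimator of Hill \cite{Hill}. In the Hall model with second order parameter $\alpha$, they bound its Kullback-Leibler loss by
\begin{equation}\label{GJrate}
\Big(\frac{\ln n}{n}\Big)^{1-\frac{\varrho_2}{\varrho_1}\frac{1+\gamma}{1+\gamma+2\alpha}} .
\end{equation}
Here $\varrho_1\le W\le\varrho_2$, and $\gamma$ is the limiting ratio of the censoring and failure hazards. The result takes $\beta$ as known and uses a threshold which depends on $\theta$, $\alpha$ and $\gamma$. It is void when $\varrho_2/\varrho_1\ge1+2\alpha/(1+\gamma)$. The analysis of a data-driven threshold is left open in \cite{GJ}.

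Without covariates and censoring, the optimal rates are known. The minimax squared error has order $n^{-2\alpha/(2\alpha+1)}$, see \cite{HW} and \cite{Drees}. Carpentier and Kim \cite{CK} proved that $n$ must be replaced by $n/\ln\ln n$ when $\alpha$ is unknown, and Boucheron and Thomas \cite{BT} attained this rate with the Hill estimator. Other selection rules are studied in \cite{DK}, \cite{GS} and \cite{LST}. For limit theorems under censoring we refer to \cite{EFG}, \cite{BR} and \cite{NGM}, and, for censored data with covariates or heteroscedasticity, to \cite{Stupfler} and \cite{BH}. We know of no lower bound and no adaptive result for the tail index in the Cox model.

The present paper provides both, and they match for every design satisfying mild conditions. The price of adaptation $\ell_n$, by which the sample size has to be divided, is the iterated logarithm of the ratio of the slowest to the fastest minimax rate among the classes considered. When the censoring hazard is proportional to $W$ in the tail, as in \eqref{GJrate}, this gives three regimes.

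\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Relative risk & Optimal adaptive rate & Price $\ell_n$\\
\hline
bounded, atom at $\min W=1$ & $(\ln\ln n/n)^{2\alpha/(2\alpha+1+\gamma)}$ & $\ln\ln n$\\
$\ln W\sim\mathcal N(\mu,\sigma^2)$ & $n^{-1}\exp\big(\frac{1+o(1)}{2\sigma^2}(\ln\ln n)^2\big)$ & $\ln\ln\ln n$\\
$\PP(W\le s)\asymp s^\nu$ as $s\to0$ & $(\ln n)^\nu/n$ & bounded\\
\hline
\end{tabular}
\end{center}

\noindent The first line does not involve $\varrho_2$. In the other two lines, both the rate and the price fall below the lower bounds of \cite{HW} and \cite{CK} for homogeneous samples. In the second line we obtain the exact constant as well.

The explanation is that the individuals with the lowest risk survive longest, and their failures are observed where the baseline is almost exactly Pareto. This selection effect is familiar from frailty models \cite{Hougaard}. In tail index regression \cite{WT} it is a difficulty, because the design degenerates above high thresholds \cite{Rank}. In the Cox model it is harmless, since $\beta$ is estimated from the whole sample.

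Section \ref{main} sets up the model and states the general theorems. The three regimes are computed in Section \ref{Hall}. Section \ref{autsel} describes the selection procedure and its oracle inequality. All proofs are in the Appendix.

\section{Main results}\label{main}

\subsection{Notations and model}

Let $(X_i,C_i,Z_i)$, $i=1,\dots,n$, be independent triples formed by a failure time, a censoring time in $[0,\infty]$ and a covariate in $\mathbb R^d$. Given $Z_i$, the times $X_i$ and $C_i$ are independent and $X_i$ has hazard function $W_ih_0$, where $W_i=e^{\beta\cdot Z_i}$. The function $H_0(t)=\int_0^th_0(u)du$ is finite and tends to infinity. We observe $Z_i$, $t_i=\min\{X_i,C_i\}$ and $\delta_i=\one_{X_i\le C_i}$. The vector $\beta$ is fixed. The law of $(C_i,Z_i)$ may depend on $i$ and $n$, so that nonrandom covariates are included. We put $G_i(t)=\PP(C_i\ge t\mid Z_i)$.

The number of failures observed above $\tau$ is $\hn_\tau=\sum_{t_i>\tau}\delta_i$. Its mean
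\begin{equation}\label{Kn}
K_n(\tau)=\sum_{i=1}^n\EE\int_\tau^\infty W_ih_0(t)e^{-W_iH_0(t)}G_i(t)\,dt
\end{equation}
is continuous and decreases to $0$ as $\tau\to\infty$. We write $K_{n,\theta}(\tau)$ for this mean under the Pareto baseline $h_0(t)=(\theta t)^{-1}\one_{t>1}$. The distance of $h_0$ from a Pareto tail and the loss are
\[
\rho_\tau=\sup_{t>\tau}\Big|th_0(t)-\frac1\theta\Big|,
\qquad
\KL(\theta',\theta)=\frac{\theta'}{\theta}-1-\ln\frac{\theta'}{\theta}.
\]
Note that $\KL(\theta',\theta)\sim\frac12\ln^2(\theta'/\theta)$ as $\theta'/\theta\to1$. We fix $\Theta=[\theta_{\min},\theta_{\max}]$ with $0<\theta_{\min}<\theta_{\max}$, and we set
\[
\ell(x)=\ln(e+\ln_+x),\qquad\text{so that}\quad \ell\ge1\quad\text{and}\quad|\ell(x)-\ell(y)|\le|\ln(x/y)|.
\]
The notation $x_n\asymp y_n$ means that $x_n/y_n$ stays between two positive constants. An event holds \emph{with high probability} if its probability tends to $1$.

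\subsection{Estimators}

We plug an estimator $\hb$ of $\beta$ into the statistic of \cite{GJ}:
\begin{equation}\label{est}
\hth_\tau=\frac1{\hn_\tau}\sum_{t_i>\tau}e^{\hb\cdot Z_i}\ln\frac{t_i}{\tau}.
\end{equation}
The adaptive estimator $\hth$, built from the family \eqref{est}, is defined in Section \ref{autsel}. We use the following two conditions.

\begin{condition}\label{CZ}
$\lim_{y\to\infty}\sup_n n^{-1}\sum_{i=1}^n\EE\big(|Z_i|^2\one_{|Z_i|>y}\big)=0$.
\end{condition}

\begin{condition}\label{Cbeta}
$\hb-\beta=O_\PP(n^{-1/2})$, uniformly over the baselines considered.
\end{condition}

Condition \ref{CZ} holds for bounded covariates and for i.i.d.\ covariates with a second moment. Condition \ref{Cbeta} is trivial if $\beta$ is known. Lemma \ref{Lcox} verifies it for the partial likelihood estimator when the design is nondegenerate.

\subsection{Consistency and asymptotic normality of $\hth_\tau$}

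Let $P_i$ be the law of $(t_i,\delta_i,Z_i)$, and let $P_{i,\tau,\theta}$ be its law when $h_0(t)$ is replaced by $1/(\theta t)$ for $t>\tau$. Their Kullback-Leibler divergence is denoted by $\KL(P_i,P_{i,\tau,\theta})$.

\begin{theorem}\label{Tkl}
Let $\hb=\beta$. For any $h_0$, $\tau>0$ and $\theta>0$, all of which may depend on $n$,
\[
\hn_\tau\KL(\hth_\tau,\theta)=O_\PP\Big(1+\sum_{i=1}^n\KL(P_i,P_{i,\tau,\theta})\Big),
\]
where the left-hand side is $0$ if $\hn_\tau=0$.
\end{theorem}

Theorem 2.1 of \cite{GJ} has $\ln n$ in place of $1$, and the larger $\chi^2$-divergence in place of $\KL$. From now on $\beta$ may be unknown.

\begin{theorem}\label{Tclt}
Assume \ref{CZ} and \ref{Cbeta}. Let $h_0$ and $\theta\in\Theta$ possibly depend on $n$, and let $\tau_n\ge1$ satisfy
\begin{equation}\label{interm}
H_0(\tau_n)\to\infty,\qquad\rho_{\tau_n}\to0,\qquad K_n(\tau_n)\to\infty .
\end{equation}
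Then, with high probability,
\[
\ln\frac{\hth_{\tau_n}}{\theta}=\frac{\xi_n}{\sqrt{K_n(\tau_n)}}+r_n,
\qquad\text{where}\quad\xi_n\xrightarrow{d}\mathcal N(0,1)\quad\text{and}\quad|r_n|\le2\theta\rho_{\tau_n}.
\]
\end{theorem}

Under the von Mises condition $th_0(t)\to1/\theta$, the estimator is therefore consistent whenever $\tau_n\to\infty$ and $K_n(\tau_n)\to\infty$. Theorem 2.2 of \cite{GJ} also requires bounded covariates, a censoring rate bounded away from $1$, and $n\rho_{\tau_n}^2\to0$.

\subsection{The adaptive minimax rate}

Fix $c_1>0$ and $0<a_1\le a_2$. The Hall class $\HH(a)$ consists of the baselines such that $H_0(1)\le c_1$ and, for some $\theta=\theta(h_0)\in\Theta$,
\[
\Big|th_0(t)-\frac1\theta\Big|\le c_1t^{-a},\qquad t>1 .
\]
In the notation of \cite{GJ}, $a=\alpha/\theta$. For $x\ge1$, the best compromise between the squared bias and $x$ times the variance is
\[
\varphi_n(a,\theta,x)=\inf_{\tau\ge1}\max\Big\{\tau^{-2a},\frac{x}{K_{n,\theta}(\tau)}\Big\}.
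\]
We define the price of adaptation and the rate by
\begin{equation}\label{price}
\ell_n(\theta)=\ell\Big(\frac{\varphi_n(a_1,\theta,1)}{\varphi_n(a_2,\theta,1)}\Big),
\qquad
\psi_n(a,\theta)=\varphi_n\big(a,\theta,\ell_n(\theta)\big).
\end{equation}
The risk of an estimator $\tth$ at level $c>0$ is
\[
\RR_n(\tth,c)=\sup_{a\in[a_1,a_2]}\ \sup_{h_0\in\HH(a)}\PP\big(\KL(\tth,\theta)>c\,\psi_n(a,\theta)\big).
\]

\begin{condition}\label{Cid}
For every fixed $\tau\ge1$, $K_{n,1}(\tau)\to\infty$ as $n\to\infty$.
\end{condition}

This condition only says that the censoring does not hide the tail altogether. Our main result is the following.

\begin{theorem}\label{Tmain}
Assume \ref{CZ}, \ref{Cbeta} and \ref{Cid}. The estimator $\hth$ of Section \ref{autsel}, with any critical value $D>1$ and with $\hm$ given by \eqref{anchor}, satisfies
\[
\lim_{c\to\infty}\limsup_{n\to\infty}\RR_n(\hth,c)=0 .
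\]
Conversely, there is a constant $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tth}\RR_n(\tth,c)\ge\frac13 .
\]
The infimum is over all estimators, including those which use $\beta$ and the laws of the $(C_i,Z_i)$.
\end{theorem}

If $a_1=a_2=a$, then $\ell_n=1$, so $\varphi_n(a,\theta,1)$ is the minimax rate for known $a$. Under one more condition we can identify the constant.

\begin{condition}\label{Cslow}
As $\tau\to\infty$, $K_{n,\theta}(2\tau)/K_{n,\theta}(\tau)\to1$ uniformly in $n$ and $\theta\in\Theta$. Moreover, $\inf_{\theta\in\Theta}\ell_n(\theta)\to\infty$ as $n\to\infty$.
\end{condition}

\begin{theorem}\label{Tsharp}
Assume \ref{CZ}--\ref{Cslow}, and let $\hth$ be as in Theorem \ref{Tmain}. Then
\[
\RR_n(\hth,c)\to0\quad\text{for every }c>D,
\qquad
\inf_{\tth}\RR_n(\tth,c)\to1\quad\text{for every }c<1 .
\]
\end{theorem}

Since $D>1$ is arbitrary, the exact adaptive minimax constant is $1$, whatever the value of $c_1$.

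The upper bounds carry over to conditional survival probabilities. For $x>t$, the logarithm of $\PP(X>x\mid X>t,Z=z)$ equals $-e^{\beta\cdot z}(\theta^{-1}+O(\rho_t))\ln(x/t)$. As $\psi_n\ge1/n$, the estimator $-e^{\hb\cdot z}\hth^{-1}\ln(x/t)$ of this logarithm has relative error $O_\PP(\psi_n^{1/2})$, uniformly over $x>t\ge\psi_n^{-1/(2a)}$ and bounded $z$.

\section{Explicit rates of convergence for the Hall model}\label{Hall}

To express \eqref{price} in terms of $n$, we specify the tail of the censoring time.

\begin{condition}\label{Ccens}
There are constants $g_0,g_1\ge0$ and $c_2\ge1$ such that, almost surely,
\[
c_2^{-1}\le t^{\,g_0+g_1W_i}G_i(t)\le c_2\qquad\text{for all }t\ge1,\ i\le n,\ n\ge1.
\]
\end{condition}

We write
\[
\alpha=a\theta,\qquad\gamma_0=g_0\theta,\qquad\gamma_1=g_1\theta,\qquad p(w)=\gamma_0+(1+\gamma_1)w .
\]
Uncensored data correspond to $\gamma_0=\gamma_1=0$. Provided that $G_i(1)$ is bounded away from zero, the censoring models of Theorems 3.1 and 3.2 of \cite{GJ} satisfy \ref{Ccens} with $(\gamma_0,\gamma_1)=(0,\gamma)$ and $(\gamma,0)$ respectively. In this section $a_1<a_2$, and all estimates are uniform in $a\in[a_1,a_2]$ and $\theta\in\Theta$.

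\begin{theorem}\label{Tbdd}
Assume \ref{Ccens} and $0<\varrho_1\le W_i\le\varrho_2$. Then \ref{Cid} holds and
\begin{equation}\label{worst}
\psi_n(a,\theta)=O\Big(\Big(\frac{\ln\ln n}{n}\Big)^{\frac{2\alpha}{2\alpha+p(\varrho_2)}}\Big).
\end{equation}
Suppose also that, for some $\nu\ge0$, we have $n^{-1}\sum_i\PP(W_i\le\varrho_1+s)\asymp s^\nu$ uniformly in $1/\ln n\le s\le1$. Then $\ell_n(\theta)\sim\ln\ln n$ and
\begin{equation}\label{bdd}
\psi_n(a,\theta)\asymp\Big(\frac{(\ln n)^\nu\ln\ln n}{n}\Big)^{\frac{2\alpha}{2\alpha+p(\varrho_1)}} .
\end{equation}
\end{theorem}

We have $\nu=0$ if a positive fraction of the sample has the lowest risk, and $\nu=1$ for a uniform or equispaced scalar covariate with $\beta\ne0$. For known $a$, the proof gives the same rates without the factor $\ln\ln n$.

To compare with \eqref{GJrate}, shift the covariates so that $\varrho_1=1$. (The proof in \cite{GJ} uses $\rho_\tau=O(\tau^{-\alpha\varrho_1/\theta})$, which agrees with the Hall condition stated there under this normalization.) For $\varrho_2>1$, the exponents in \eqref{GJrate}, \eqref{worst} and \eqref{bdd} are, in this order,
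\[
1-\frac{\varrho_2(1+\gamma)}{1+\gamma+2\alpha}
\ <\ 1-\frac{\varrho_2(1+\gamma)}{\varrho_2(1+\gamma)+2\alpha}
\ <\ 1-\frac{1+\gamma}{1+\gamma+2\alpha}.
\]
For instance, with $\alpha=\gamma=1$ and two groups of equal size with hazard ratio $2$, the exponent in \eqref{GJrate} is $0$, while the optimal one is $1/2$. The comparison with Theorem 3.2 of \cite{GJ} is the same, with $\varrho_2+\gamma$ in place of $\varrho_2(1+\gamma)$.

When the relative risk can approach zero, the rate is governed by its Laplace transform.

\begin{theorem}\label{Tunb}
Assume \ref{Ccens} with $g_0=0$. Let the $W_i$ have the law of a fixed variable $W$ such that $\PP(W\le s)>0$ for all $s>0$, and put $L(u)=\EE e^{-uW}$. Then \ref{Cid} holds and $\psi_n(a,\theta)=n^{-1+o(1)}$. Moreover:
\begin{enumerate}
\item[(i)] If $\ln W\sim\mathcal N(\mu,\sigma^2)$ with $\sigma>0$, then \ref{Cslow} holds, $\ell_n(\theta)\sim\ln\ln\ln n$, and
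\begin{equation}\label{gauss}
\psi_n(a,\theta)\asymp\frac{(1+\gamma_1)\ln\ln\ln n}{n\,L\big(\frac{1+\gamma_1}{2\alpha}\ln n\big)},
\qquad\text{where}\quad\ln L(u)\sim-\frac{\ln^2u}{2\sigma^2}\quad\text{as }u\to\infty.
\end{equation}
If $c_2=1$, in particular without censoring, $\asymp$ can be replaced by $\sim$.
\item[(ii)] If $\PP(W\le s)\asymp s^\nu$ as $s\to0$, for some $\nu>0$, then $\ell_n(\theta)=O(1)$ and $\psi_n(a,\theta)\asymp(\ln n)^\nu/n$.
\end{enumerate}
\end{theorem}

Case (ii) covers linear predictors with a Laplace or a logistic law. The assumption $g_0=0$ means that individuals with a low risk of failure are also followed for a long time. For $g_0>0$ the optimal rate is still given by Theorem \ref{Tmain}.

\section{Selection of the threshold}\label{autsel}

We use the method of Lepski \cite{Lepski}, in the form of an intersection of confidence intervals due to Goldenshluger and Nemirovski \cite{GN}. The related rule of \cite{BT} has a critical value of order $\ln\ln n$, which is too large for the rates of Theorem \ref{Tunb}. We calibrate the intervals instead by a statistic $\hm\ge1$, which estimates the largest number of failures worth using. Our choice is
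\begin{equation}\label{anchor}
\hm=\max\Big\{1,\ \sup_{\tau\ge1}\min\{\tau^{2a_2},\hn_\tau\}\Big\}.
\end{equation}

Let $t_{(1)}>\dots>t_{(\bar n)}$ be the uncensored times, so that $\hn_{t_{(k+1)}}=k$. Fix $D>1$ and put $k_0=1+\lfloor\ln\hm\rfloor$. If $\bar n\le k_0$, set $\hth=1$. Otherwise proceed as follows.
\begin{itemize}
\item \textbf{Step 1.} For $k_0\le k<\bar n$, let $I_k$ be the closed interval with centre $\ln\hth_{t_{(k+1)}}$ and half-length $w_k=\sqrt{2D\,\ell(\hm/k)/k}$.
\item \textbf{Step 2.} Let $\widehat k$ be the largest $k$ such that $I_{k_0}\cap\dots\cap I_k\ne\emptyset$.
\item \textbf{Step 3.} Let $\ln\hth$ be the midpoint of $I_{k_0}\cap\dots\cap I_{\widehat k}$.
\end{itemize}
The only prior knowledge used is the upper bound $a_2$.

\begin{theorem}\label{Toracle}
Assume the conditions of Theorem \ref{Tclt} and write $K=K_n(\tau_n)$. Let $\hm\ge1$ be any statistic such that $\ln(\hm/m)=O_\PP(1)$, where $m=m_n$ is nonrandom, $K\le m$ and $K/\ln m\to\infty$. Then
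\[
\KL(\hth,\theta)=O_\PP\Big(\rho_{\tau_n}^2+\frac{\ell(m/K)}{K}\Big).
\]
If in addition $K=o(m)$, then for every $D'>D$ there is $c=c(D,D',\theta_{\max})$ such that, with high probability,
\begin{equation}\label{oracle}
\KL(\hth,\theta)\le c\rho_{\tau_n}^2+D'\,\frac{\ell(m/K)}{K}.
\end{equation}
\end{theorem}

The Hall condition is not needed here, and one may always take $\hm=m=n$. For example, suppose only that $\rho_\tau=O(1/\ln\tau)$, that there is no censoring, and that $W$ is as in Theorem \ref{Tunb}(ii). Then $K_n(\tau)=nL(H_0(\tau))\asymp n(\ln\tau)^{-\nu}$. Taking $\ln\tau_n=(n/\ln\ln n)^{1/(2+\nu)}$, we obtain the polynomial rate $(\ln\ln n/n)^{2/(2+\nu)}$ in spite of the logarithmic bias.

\section{Conclusion}

In the Cox model, the expected number of failures above a threshold determines both the minimax rate for the tail index and the price of adaptation. Estimating $\beta$ changes neither of them, and a single procedure attains the optimal rate in all regimes. The results are asymptotic and concern the loss in probability. The exact constant is obtained under \ref{Cslow}, which covers Gaussian covariates but not the bounded designs of Theorem \ref{Tbdd}.

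\appendix

\section{Proofs of the results}

Put $N(t)=\sum_i\delta_i\one_{t_i\le t}$ and $A(t)=\sum_iW_iH_0(\min\{t,t_i\})$. Consider the filtration generated by the covariates and by the data up to time $t$. The process $N$ has unit jumps and continuous compensator $A$, and $M=N-A$ is a square integrable martingale on $[0,\infty]$ with bracket $A$. The same holds for each individual, and the individual martingales are orthogonal; see \cite[Chapters II and III]{ABGK}. We write
\[
A_s=A(\infty)-A(s),\qquad U_s=\sum_iW_i\ln_+(t_i/s).
\]
Then $\hn_s-A_s=M(\infty)-M(s)$. Since $\hn_\tau$ is a sum of independent indicators, and by Doob's inequality,
\begin{equation}\label{mom}
\begin{gathered}
\operatorname{Var}\hn_\tau\le K_n(\tau),\qquad\EE(\hn_\tau-A_\tau)^2=K_n(\tau),\\
\EE\sup_{s\ge\tau}(\hn_s-A_s)^2\le16K_n(\tau).
\end{gathered}
\end{equation}
For $r>-1$, the stochastic exponential
\begin{equation}\label{expo}
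(1+r)^{N(s)-N(\tau)}e^{-r(A(s)-A(\tau))},\qquad s\ge\tau,
\end{equation}
is a nonnegative supermartingale starting from $1$.

\subsection{Proof of Theorem \ref{Tkl}}

Let $d(x,y)=x\ln(x/y)-x+y$. In this proof we abbreviate $N=\hn_\tau$, $A=A_\tau$ and $A'=U_\tau/\theta$, so that $\hn_\tau\KL(\hth_\tau,\theta)=d(N,A')$ if $N\ge1$. Take the expectation of the log-likelihood ratio of the data stopped at a finite time, compensate its jumps, and let that time tend to infinity. This gives
\[
\sum_i\KL(P_i,P_{i,\tau,\theta})=\EE\int_\tau^\infty d\Big(h_0(t),\frac1{\theta t}\Big)\sum_iW_i\one_{t_i\ge t}\,dt\ \ge\ \EE\,d(A,A'),
\]
where the last step is the log-sum inequality. By Markov's inequality, it is enough to prove that $d(N,A')=O_\PP(1+d(A,A'))$ on $\{N\ge1\}$.

With $y=\ln(A/A')$, we have
\[
d(N,A')=d(N,A)+d(A,A')+(N-A)y .
\]
Here $d(N,A)\le(N-A)^2/A$. Moreover, $v:=d(A,A')/A=y-1+e^{-y}\ge\frac13\min\{y^2,|y|\}$, so $|y|\le\sqrt{3v}+3v$. It follows that
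\[
d(N,A')\le\frac{2(N-A)^2}{A}+3\Big(1+\frac{|N-A|}{A}\Big)d(A,A').
\]
It remains to show that the two ratios are $O_\PP(1)$ on $\{N\ge1\}$. Passing to subsequences, we may assume that $K_n(\tau)$ tends to infinity or is bounded. In the first case the claim follows from \eqref{mom}. In the second case $N-A=O_\PP(1)$, and \eqref{expo} with $r=1/\eps$ gives $\PP(N\ge1,A\le\eps)\le e\eps$ for every $\eps>0$. \qed

\subsection{Verification of Condition \ref{Cbeta}}

We adapt the concavity argument of \cite{AG} to the whole half-line and to covariates with two moments. Let $\widetilde Z_i=(1,Z_i)\in\mathbb R^{d+1}$, and let $\lambda_{\min}$ denote the smallest eigenvalue.

\begin{lemma}\label{Lcox}
Assume \ref{CZ} and that, for every $t>0$,
\[
\liminf_{n\to\infty}\lambda_{\min}\Big(\frac1n\sum_i\EE\big(G_i(t)\widetilde Z_i\widetilde Z_i^\top\big)\Big)>0 .
\]
Then the maximum partial likelihood estimator exists with high probability and satisfies \ref{Cbeta}, for every fixed baseline and uniformly over $\HH(a_1)$.
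\end{lemma}

\begin{proof}
The partial log-likelihood
\[
\mathcal L(b)=\sum_i\delta_i\Big(b\cdot Z_i-\ln\sum_je^{b\cdot Z_j}\one_{t_j\ge t_i}\Big)
\]
is concave. Let $\bar Z(b,t)$ and $V(b,t)$ be the mean and the covariance matrix of the $Z_j$ under weights proportional to $e^{b\cdot Z_j}\one_{t_j\ge t}$. The score $\nabla\mathcal L(\beta)$ is the sum of the integrals of $Z_i-\bar Z(\beta,t)$ against the individual martingales. A variance is at most a second moment, so
\[
\EE|\nabla\mathcal L(\beta)|^2\le\sum_i\EE\big(|Z_i|^2W_iH_0(t_i)\big)=\sum_i\EE\big(|Z_i|^2\delta_i\big)=O(n).
\]

We next bound $J(b)=-\nabla^2\mathcal L(b)=\sum_i\delta_iV(b,t_i)$ from below. Choose $s_1<s_2$ such that $H_0(s_1)\ge1$, $H_0(s_2)-H_0(s_1)\ge1$ and $H_0(s_2)=O(1)$. This can be done uniformly over $\HH(a_1)$, because on this class
\begin{equation}\label{Hbound}
|H_0(t)-\theta^{-1}\ln t|\le c_1(1+1/a_1),\qquad t\ge1 .
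\end{equation}
By \ref{CZ}, the eigenvalue assumption at $t=s_2$ remains true after inserting $\one_{|Z_i|\le y}$, for a large constant $y$. On $\{|Z_i|\le y\}$, the events $\{t_i\ge s_2\}$ and $\{\delta_i=1,\ s_1<t_i\le s_2\}$ have conditional probabilities at least a constant times $G_i(s_2)$. By Chebyshev's inequality there is $c>0$ such that, with high probability, at least $cn$ failures are observed in $(s_1,s_2]$ and
\[
\lambda_{\min}\Big(\sum_jW_j\one_{t_j\ge s_2,\,|Z_j|\le y}\widetilde Z_j\widetilde Z_j^\top\Big)\ge cn .
\]
On this event $\lambda_{\min}(V(\beta,t))\ge cn/\sum_jW_j\one_{t_j\ge s_1}$ for all $t\in(s_1,s_2]$. The denominator has mean at most $\sum_j\EE(W_je^{-W_j})\le n$. Hence $n/\lambda_{\min}(J(\beta))=O_\PP(1)$.

Finally, \ref{CZ} and a union bound give $\max_j|Z_j|=o_\PP(\sqrt n)$. So for fixed $r$, with high probability, the normalized weights at every $b$ with $|b-\beta|\le r/\sqrt n$ are at least $e^{-2}$ times those at $\beta$. Then $J(b)\succeq e^{-2}J(\beta)$, and on the sphere $|b-\beta|=r/\sqrt n$,
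\[
\mathcal L(b)-\mathcal L(\beta)\le\frac{r|\nabla\mathcal L(\beta)|}{\sqrt n}-\frac{r^2\lambda_{\min}(J(\beta))}{2e^2n}.
\]
For large $r$ and $n$, this is negative with probability as close to $1$ as we wish. By concavity, the maximizer then exists and lies inside the sphere.
\end{proof}

\subsection{Proof of Theorem \ref{Tclt}}

The next lemma controls the bias and the effect of $\hb$ at all thresholds simultaneously.

\begin{lemma}\label{Lplug}
Under the conditions of Theorem \ref{Tclt} there is $\eta_n=o_\PP(1)$ such that, with high probability, for all $s\ge\tau_n$ with $\hn_s\ge1$ and $A_s\ge1$,
\[
\Big|\ln\frac{\hth_s}{\theta}-\ln\frac{A_s}{\hn_s}\Big|\le2\theta\rho_{\tau_n}+\frac{\eta_n}{\sqrt{A_s}}.
\]
\end{lemma}

\begin{proof}
Let $A_{i,s}=W_i(H_0(t_i)-H_0(s))_+$, so that $A_s=\sum_iA_{i,s}$. We may assume $\theta\rho_{\tau_n}\le1/2$. For $s\ge\tau_n$, the number $\theta A_{i,s}$ lies between $(1\pm\theta\rho_{\tau_n})W_i\ln_+(t_i/s)$. Therefore $|\ln(U_s/(\theta A_s))|\le2\theta\rho_{\tau_n}$.

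By \ref{CZ} and \ref{Cbeta}, $\max_i|(\hb-\beta)\cdot Z_i|\le1$ with high probability. We use $|e^x-1|\le2|x|$ for $|x|\le1$, then the Cauchy-Schwarz inequality and $A_{i,s}\le A_{i,\tau_n}$:
\[
\Big|\frac{\hn_s\hth_s}{U_s}-1\Big|\le6|\hb-\beta|\frac{\sum_i|Z_i|A_{i,s}}{A_s}\le6|\hb-\beta|\sqrt{\frac{V_n}{A_s}},
\qquad V_n=\sum_i|Z_i|^2A_{i,\tau_n}.
\]
Now
\[
\EE V_n=\sum_i\EE\big(|Z_i|^2\delta_i\one_{t_i>\tau_n}\big)\le\sum_i\EE\big(|Z_i|^2e^{-W_iH_0(\tau_n)}\big)=o(n).
\]
The last step follows by splitting at $|Z_i|=y$ and using \ref{CZ} and $H_0(\tau_n)\to\infty$. Thus $\eta_n=12|\hb-\beta|\sqrt{V_n}$ is $o_\PP(1)$. When $\eta_n\le1\le A_s$, we have $|\ln(\hn_s\hth_s/U_s)|\le\eta_n/\sqrt{A_s}$. Adding the two bounds proves the lemma.
\end{proof}

Let $K=K_n(\tau_n)$. By \eqref{mom}, $\hn_{\tau_n}/K$ and $A_{\tau_n}/K$ tend to $1$ in probability. The martingale $K^{-1/2}(M(s)-M(\tau_n))$, $s\ge\tau_n$, thus has jumps of size $K^{-1/2}\to0$ and a terminal bracket tending to $1$ in probability. By the martingale central limit theorem \cite[Theorem II.5.1]{ABGK}, these two properties imply that its terminal value is asymptotically standard normal. Hence $\sqrt K\ln(A_{\tau_n}/\hn_{\tau_n})\to\mathcal N(0,1)$ in law. Theorem \ref{Tclt} follows from Lemma \ref{Lplug} with $s=\tau_n$. \qed

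\subsection{Proof of Theorem \ref{Toracle}}

We start with a standard Bernstein type inequality.

\begin{lemma}\label{Lbern}
Let $\tau,v,x>0$. With probability at least $1-2e^{-x}$, every $s\in[\tau,\infty]$ with $N(s)-N(\tau)\le v$ satisfies $|M(s)-M(\tau)|\le\sqrt{2vx}+x$.
\end{lemma}

\begin{proof}
With probability at least $1-e^{-x}$, the supermartingale \eqref{expo} never exceeds $e^x$. In that case $r(M(s)-M(\tau))\le x+v(r-\ln(1+r))$ for all the $s$ in question. We have $r-\ln(1+r)\le r^2/2$ for $r>0$, and $r-\ln(1+r)\le r^2/(2(1+r))$ for $-1<r<0$. It remains to take $r=y$ and $r=-y/(1+y)$, where $y=\sqrt{2x/v}$.
\end{proof}

\begin{lemma}\label{Llil}
In the setting of Theorem \ref{Toracle}, let $K=o(m)$ and $D_0>1$. With high probability, for all $s\ge\tau_n$ with $\hn_s\ge\frac12\ln m$,
\[
|\hn_s-A_s|\le\sqrt{2D_0\,\hn_s\,\ell(m/\hn_s)} .
\]
\end{lemma}

\begin{proof}
Fix $q\in(1,2)$. Put $v_j=Kq^{-j}$ and choose $\tau_n=s_0<s_1<\cdots$ with $K_n(s_j)=v_j$. Let $J$ be the first index such that $v_J\le\frac14\ln m$. For large $n$ we have $v_J\ge\frac18\ln m$. By Chebyshev's inequality, the event
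\[
v_j/q\le\hn_{s_j}\le qv_j\qquad\text{for all }j\le J
\]
fails with probability $O(\sum_{j\le J}1/v_j)=O(1/\ln m)$. On this event $\hn_{s_J}<\frac12\ln m$. So each $s$ in the statement lies in some $[s_j,s_{j+1})$ with $j<J$, and then
\[
q^{-2}v_j\le\hn_s\le qv_j,\qquad N(s)-N(s_j)\le(q-q^{-2})v_j .
\]

Apply Lemma \ref{Lbern} at $\tau=s_j$ with $x=x_j:=q\ell(m/v_j)$, once with $v=qv_j$ and once with $v=(q-q^{-2})v_j$. Since $m/K\to\infty$, the total probability of failure is at most
\[
4\sum_{j\ge0}\big(e+\ln(m/K)+j\ln q\big)^{-q}\to0 .
\]
Writing $\hn_s-A_s=(M(\infty)-M(s_j))-(M(s)-M(s_j))$, we obtain
\[
|\hn_s-A_s|\le\big(\sqrt q+\sqrt{q-q^{-2}}\,\big)\sqrt{2v_jx_j}+2x_j .
\]
Here $x_j/v_j\le16\ell(m)/\ln m\to0$. Also $\ell(m/v_j)\le\ell(m/\hn_s)+\ln q\le q\ell(m/\hn_s)$, so $v_jx_j\le q^4\hn_s\ell(m/\hn_s)$. The lemma follows on taking $q$ close to $1$.
\end{proof}

We first prove \eqref{oracle}. Put $b=2\theta\rho_{\tau_n}$, $k^*=\hn_{\tau_n}-1$ and $e_k=|\ln(\hth_{t_{(k+1)}}/\theta)|$. Then $k^*/K\to1$ in probability, and $\frac12\ln m\le k_0\le k^*<\bar n$ with high probability. For $k\le k^*$ we have $t_{(k+1)}>\tau_n$. Uniformly over $k_0\le k\le k^*$, in probability,
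\[
\ell(m/k)\to\infty,\qquad\ell(m/k)/k\to0,\qquad\ell(\hm/k)/\ell(m/k)\to1 .
\]
Lemmas \ref{Lplug} and \ref{Llil}, with $1<D_0<D$, therefore give a constant $\eta=\eta(D)\in(0,1)$ such that, with high probability,
\begin{equation}\label{good}
e_k\le b+(1-\eta)w_k\qquad\text{for all }k_0\le k\le k^* .
\end{equation}
Lemma \ref{Lplug} and the last bound in \eqref{mom} also give $e_{k^*}\le b+O_\PP(K^{-1/2})$. Note that $w_{k+1}\le w_k\le2w_{k+1}$. We distinguish two cases on the event \eqref{good}.

If $\widehat k\ge k^*$, then $\ln\hth\in I_{k^*}$, so $|\ln(\hth/\theta)|\le w_{k^*}+e_{k^*}$.

If $\widehat k<k^*$, then $I_{k_0},\dots,I_{\widehat k+1}$ have no common point. One of them, say $I_k$, does not contain $\ln\theta$. By \eqref{good}, $b>\eta w_k\ge\eta w_{\widehat k}/2$. As $\ln\hth\in I_{\widehat k}$, we get $|\ln(\hth/\theta)|\le b+2w_{\widehat k}\le(1+4/\eta)b$.

In both cases, since $\ell(m/K)\to\infty$,
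\[
|\ln(\hth/\theta)|\le(1+4/\eta)b+(1+o_\PP(1))\sqrt{2D\ell(m/K)/K}.
\]
The right-hand side tends to $0$, so $\KL(\hth,\theta)=(\frac12+o_\PP(1))\ln^2(\hth/\theta)$. The inequality $(x+y)^2\le(1+1/\eps)x^2+(1+\eps)y^2$, with $\eps$ small, now gives \eqref{oracle}.

For the first assertion, let $\omega_n\to\infty$ so slowly that $K/(\omega_n\ln m)\to\infty$. Choose $\tau_n'\ge\tau_n$ with $K_n(\tau_n')=K/\omega_n$ and apply \eqref{oracle} at $\tau_n'$. Since $\ell(\omega_nx)\le\omega_n\ell(x)$, we find that with high probability
\[
\KL(\hth,\theta)\le c\rho_{\tau_n}^2+D'\omega_n^2\,\ell(m/K)/K .
\]
As $\omega_n$ may tend to infinity arbitrarily slowly, the $O_\PP$ bound follows. \qed

\subsection{Proof of Theorems \ref{Tmain} and \ref{Tsharp}: upper bounds}

The following comparisons use no property of the censoring except that $G_i$ is nonincreasing.

\begin{lemma}\label{Lcomp}
For all $\theta>0$, $\lambda\ge1$ and $\tau\ge1$,
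\begin{equation}\label{comp1}
K_{n,\theta}(\tau^\lambda)\le K_{n,\theta/\lambda}(\tau)\le\lambda K_{n,\theta}(\tau).
\end{equation}
Let $B=\exp(\theta_{\max}c_1(1+1/a_1))$. For $h_0\in\HH(a_1)$ with index $\theta$, and $\tau\ge B$,
\begin{equation}\label{comp2}
(1-\theta\rho_\tau)K_{n,\theta}(B\tau)\le K_n(\tau)\le(1+\theta\rho_\tau)K_{n,\theta}(\tau/B).
\end{equation}
\end{lemma}

\begin{proof}
The integrand in \eqref{Kn} for $K_{n,\theta/\lambda}$ is $\lambda W_i(\theta t)^{-1}t^{-\lambda W_i/\theta}G_i(t)$. For the upper bound in \eqref{comp1}, use $t^{-\lambda W_i/\theta}\le t^{-W_i/\theta}$. For the lower bound, use $G_i(t)\ge G_i(t^\lambda)$ and take $t^\lambda$ as the new variable. Next, \eqref{Hbound} gives
\[
(Bt)^{-W_i/\theta}G_i(Bt)\le e^{-W_iH_0(t)}G_i(t)\le(t/B)^{-W_i/\theta}G_i(t/B).
\]
Together with $|\theta th_0(t)-1|\le\theta\rho_\tau$ and a change of scale, this proves \eqref{comp2}.
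\end{proof}

We collect some properties of $\varphi_n(a,\theta,x)$. It is nonincreasing in $a$ and nondecreasing in $x$, and $\varphi_n/x$ is nonincreasing in $x$. Since $\tau^{-2a}$ decreases and $x/K_{n,\theta}(\tau)$ is nondecreasing,
\begin{equation}\label{between}
\varphi_n(a,\theta,x)\ \text{ lies between }\ \tau^{-2a}\ \text{ and }\ x/K_{n,\theta}(\tau),\quad\text{for every }\tau\ge1 .
\end{equation}
If $\varphi_n(a,\theta,x)<1$, the three quantities coincide at a unique $\tau$, which we call the \emph{balance point}. Evaluating at this point gives
\begin{equation}\label{power}
\varphi_n(a,\theta,x)\le\varphi_n(a',\theta,x)\le\varphi_n(a,\theta,x)^{a'/a},\qquad a'\le a .
\end{equation}
From now on we write
\[
m=1/\varphi_n(a_2,\theta,1),\qquad Q=m\,\varphi_n(a_1,\theta,1),\qquad\ell_n=\ell_n(\theta)=\ell(Q).
\]
By \ref{Cid} and \eqref{comp1}, $m\to\infty$ uniformly in $\theta\in\Theta$. For large $n$, \eqref{power} then gives $m/Q\ge m^{a_1/a_2}$ and $Q\le m\le n$. Hence, for all $a\in[a_1,a_2]$,
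\begin{equation}\label{range}
1/m\le\psi_n(a,\theta)\le\ell_nQ/m\le\ell(m)\,m^{-a_1/a_2}\to0 .
\end{equation}
In particular, all the balance points used below tend to infinity uniformly.

To prove the upper bounds, it is enough to consider arbitrary sequences $a=a(n)\in[a_1,a_2]$ and $h_0=h_{0,n}\in\HH(a)$. Let $\tau^\circ$ be the balance point of $\varphi_n(a_2,\theta,1)$, so that $(\tau^\circ)^{2a_2}=K_{n,\theta}(\tau^\circ)=m$. By \eqref{anchor},
\[
\min\{B^{-2a_2}m,\ \hn_{\tau^\circ/B}\}\le\hm\le\max\{B^{2a_2}m,\ \hn_{B\tau^\circ}\}.
\]
By \eqref{comp2}, $K_n(\tau^\circ/B)\ge m/2$ and $K_n(B\tau^\circ)\le2m$ for large $n$. In view of \eqref{mom}, this shows that $\ln(\hm/m)=O_\PP(1)$.

Let $\psi=\psi_n(a,\theta)$ and let $\tau^*$ be its balance point. Then
\[
(\tau^*)^{-2a}=\psi,\qquad K^*:=K_{n,\theta}(\tau^*)=\ell_n/\psi\ge m/Q\ge m^{a_1/a_2}.
\]
By \eqref{comp2}, $K_n(\tau^*/B)\ge K^*/2$ for large $n$. So there is $\tau_n\ge\tau^*/B$ such that $K:=K_n(\tau_n)=\min\{K^*/2,m\}$. This sequence satisfies \eqref{interm} and $K/\ln m\to\infty$. Moreover,
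\[
\rho_{\tau_n}^2\le c_1^2B^{2a_2}\psi,\qquad
\frac{\ell(m/K)}{K}\le\max\Big\{\frac{2\ell(2Q)}{K^*},\frac1m\Big\}\le4\psi .
\]
Theorem \ref{Toracle} gives $\KL(\hth,\theta)=O_\PP(\psi)$, which is the upper bound of Theorem \ref{Tmain}.

Now assume \ref{Cslow}. For any fixed $b>1$, \eqref{between} at $\tau^\circ/b$ yields
\[
m\psi\ge m\,\varphi_n(a_2,\theta,\ell_n)\ge\min\{b^{2a_2},(1+o(1))\ell_n\}.
\]
Hence $\omega:=(m\psi)^{1/3}\to\infty$. By \ref{Cslow} and \eqref{comp2}, there is a sequence $b_n\to\infty$ such that $K_n(b_n\tau^*)\ge(1-o(1))K^*$. Choose $\tau_n\ge b_n\tau^*$ with
\[
K:=K_n(\tau_n)=\min\{K_n(b_n\tau^*),\ m/\omega\}.
\]
Then $K=o(m)$, $K\ge\min\{K^*/2,m^{2/3}\}$ and $\rho_{\tau_n}^2=o(\psi)$. Since $\ell(\omega)\le\omega$ and $\omega^2/m=\psi/\omega$,
\[
\frac{\ell(m/K)}{K}\le\max\Big\{(1+o(1))\frac{\ell(2Q)}{K^*},\frac{\omega^2}{m}\Big\}=(1+o(1))\psi .
\]
The upper bound of Theorem \ref{Tsharp} follows from \eqref{oracle} with $D<D'<c$. \qed

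\subsection{Proof of Theorems \ref{Tmain} and \ref{Tsharp}: lower bounds}

As in \cite{CK} and \cite{BT}, we use many alternatives, each of which changes the tail index beyond some point. Fix $\theta$ in the interior of $\Theta$ and let $\PP_0$ correspond to the Pareto baseline with index $\theta$. Write $\psi(a)=\psi_n(a,\theta)$ and let $\tau(a)$ be its balance point. For $s\ge1$ and small $\eps\in(0,1]$, let $\PP_{s,\eps}$ correspond to
\[
h_{s,\eps}(t)=\frac{1+\eps\one_{t>s}}{\theta t}\,\one_{t>1}.
\]
This baseline has index $\theta/(1+\eps)\in\Theta$. It belongs to $\HH(a)$ if $\eps\le\theta c_1s^{-a}$.

\smallskip
\emph{Step 1: the likelihood ratio.} With $A_s$ computed from $h_{s,\eps}$,
\[
\Lambda:=\ln\frac{d\PP_{s,\eps}}{d\PP_0}=\Big(\ln(1+\eps)-\frac{\eps}{1+\eps}\Big)\hn_s+\frac{\eps}{1+\eps}(\hn_s-A_s).
\]
The first coefficient lies in $[0,\eps^2/2]$. By \eqref{Kn}, $K_n(s)\le(1+\eps)K_{n,\theta}(s)$ under $h_{s,\eps}$. So \eqref{mom} gives
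\begin{equation}\label{LR}
\EE_{s,\eps}\Lambda\le\tfrac12(1+\eps)\eps^2K_{n,\theta}(s),\qquad
\operatorname{Var}_{s,\eps}\Lambda\le5\eps^2K_{n,\theta}(s).
\end{equation}

\smallskip
\emph{Step 2: stability of the rate.} Let $\eps^2\le2\psi(a_1)$ and $\lambda=1+\eps$. By \eqref{comp1}, for $x\in\{1,\ell_n\}$,
\[
\lambda^{-1}\varphi_n(a,\theta,x)\le\varphi_n(a,\theta/\lambda,x)\le\varphi_n(a,\theta,x)^{1/\lambda}\le m^\eps\varphi_n(a,\theta,x).
\]
For the middle inequality we evaluated at the balance point raised to the power $1/\lambda$. By \eqref{range}, $m^\eps\to1$. Taking $x=1$ shows that $\ell_n(\theta/\lambda)/\ell_n\to1$. Taking $x=\ell_n$ and using the monotonicity of $\varphi_n$ and $\varphi_n/x$ in $x$, we conclude that
\begin{equation}\label{stable}
\psi_n\big(a,\theta/(1+\eps)\big)\sim\psi(a),\quad\text{uniformly in }a\in[a_1,a_2]\text{ and }\eps^2\le2\psi(a_1).
\end{equation}

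\smallskip
\emph{Step 3: the case $\ell_n\to\infty$.} Choose $\kappa\in(0,1)$ and $b\ge1$ with $\sqrt{2\kappa}\le\theta c_1b^{a_1}$. In general we take $b=1$ and $\kappa$ small. Under \ref{Cslow} we take any $\kappa<1$ and $b$ large. We claim that
\begin{equation}\label{claim}
\inf_{\tth}\RR_n(\tth,c)\to1\qquad\text{for every }c\in(0,\kappa).
\end{equation}
Under \ref{Cslow}, this is the lower bound of Theorem \ref{Tsharp}.

Define $\eta$ by $\sqrt{c/\kappa}=1-2\eta$, and put $q=3/\eta$ and $J=\lfloor\ln(Q/\ell_n)/(2\ln q)\rfloor$. Since $\ell_n=\ln(e+\ln Q)\to\infty$, we have $\ln J\sim\ell_n$. The function $\psi$ is continuous by \eqref{power}, and $\psi(a_1)/\psi(a_2)\ge Q/\ell_n\ge q^{2J}$. So for $j=1,\dots,J$ there is $a^{(j)}\in[a_1,a_2]$ with $\psi(a^{(j)})=q^{-2j}\psi(a_1)$. Set
\[
s_j=\tau(a^{(j)})/b,\qquad\eps_j=\sqrt{2\kappa\psi(a^{(j)})},\qquad\theta_j=\theta/(1+\eps_j),\qquad\PP_j=\PP_{s_j,\eps_j}.
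\]
Then $\eps_j=\sqrt{2\kappa}\,(bs_j)^{-a^{(j)}}\le\theta c_1s_j^{-a^{(j)}}$, so $h_{s_j,\eps_j}\in\HH(a^{(j)})$ for large $n$. Also, uniformly in $j$,
\begin{equation}\label{info}
\tfrac12\eps_j^2K_{n,\theta}(s_j)\sim\kappa\ell_n .
\end{equation}
This is an equality if $b=1$, and it follows from \ref{Cslow} otherwise.

Given an estimator $\tth$, let $F_j=\{\KL(\tth,\theta_j)\le c\,\psi_n(a^{(j)},\theta_j)\}$. By \eqref{stable}, on $F_j$ we have $|\ln(\tth/\theta_j)|\le(1-2\eta+o(1))\eps_j$. Hence $\ln(\theta/\tth)\in[\eta\eps_j,2\eps_j]$ on $F_j$ for large $n$. These intervals are disjoint, since $\eps_{j+1}=\eta\eps_j/3$. Therefore $\PP_0(F_j)\le1/J$ for some $j$. For this $j$, with $\Lambda_j=\ln(d\PP_j/d\PP_0)$ and $\kappa<\kappa'<1$,
\[
\PP_j(F_j)\le e^{\kappa'\ell_n}/J+\PP_j(\Lambda_j>\kappa'\ell_n).
\]
The first term tends to $0$ because $\ln J\sim\ell_n$. The second is $O(1/\ell_n)$ by \eqref{LR}, \eqref{info} and Chebyshev's inequality. Neither bound depends on $\tth$, and \eqref{claim} follows.

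\smallskip
\emph{Step 4: the case of bounded $\ell_n$.} Let $0<c_n\to0$. Take $s=\tau(a_1)$ and $\eps=c_n^{1/4}\sqrt{\psi(a_1)}$. For large $n$, both $h_{s,\eps}$ and the Pareto baseline belong to $\HH(a_1)$. By \eqref{LR}, $\KL(\PP_{s,\eps},\PP_0)\le c_n^{1/2}\ell_n\to0$, so the total variation distance tends to $0$. Consider the two events
\[
\{\KL(\tth,\theta')\le c_n\psi_n(a_1,\theta')\},\qquad\theta'\in\{\theta,\ \theta/(1+\eps)\}.
\]
By \eqref{stable}, each of them forces $|\ln(\tth/\theta')|=o(\eps)$, so they are disjoint for large $n$. Hence $\liminf_n\inf_{\tth}\RR_n(\tth,c_n)\ge1/2$.

\smallskip
Suppose that the lower bound of Theorem \ref{Tmain} failed for every $c>0$. Then $\inf_{\tth}\RR_n(\tth,c_n)<1/3$ along a subsequence, for some $c_n\to0$. Along a further subsequence, $\ell_n$ tends to infinity or is bounded. This contradicts Step 3 or Step 4. \qed

\subsection{Proof of Theorems \ref{Tbdd} and \ref{Tunb}}

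Inserting \ref{Ccens} into \eqref{Kn}, we obtain, for $1\le\tau<\tau'\le\infty$,
\begin{equation}\label{Kexp}
K_{n,\theta}(\tau)-K_{n,\theta}(\tau')\asymp\sum_i\EE\Big(\frac{W_i}{p(W_i)}\big(\tau^{-p(W_i)/\theta}-(\tau')^{-p(W_i)/\theta}\big)\Big),
\end{equation}
with equality if $c_2=1$. Below, $x$ ranges over $[1,\ell(n)]$. This interval contains $\ell_n$, because $Q\le n$.

\begin{proof}[Proof of Theorem \ref{Tbdd}]
By \eqref{Kexp}, $K_{n,\theta}(\tau)\ge cn\tau^{-p(\varrho_2)/\theta}$, which gives \ref{Cid}. The choice $\tau=(n/x)^{\theta/(2\alpha+p(\varrho_2))}$ with $x=\ell(n)$ gives \eqref{worst}.

Let $F_n(s)=n^{-1}\sum_i\PP(W_i\le\varrho_1+s)$ and $u=(1+\gamma_1)\theta^{-1}\ln\tau$. By \eqref{Kexp},
\[
K_{n,\theta}(\tau)\asymp\tau^{-p(\varrho_1)/\theta}\sum_i\EE e^{-u(W_i-\varrho_1)}
=n\tau^{-p(\varrho_1)/\theta}\int_0^\infty e^{-y}F_n(y/u)\,dy .
\]
The integral is at least $e^{-u/\ln n}F_n(1/\ln n)$, and $F_n(s)\le C(s+1/\ln n)^\nu$ for all $s\ge0$. So the integral has order $(\ln n)^{-\nu}$ when $u\asymp\ln n$. Applying \eqref{between} at $\tau=(n/(x\ln^\nu n))^{\theta/(2\alpha+p(\varrho_1))}$, we get
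\[
\varphi_n(a,\theta,x)\asymp\big(x(\ln n)^\nu/n\big)^{2\alpha/(2\alpha+p(\varrho_1))}.
\]
Since $a_1<a_2$, it follows that $\ln Q\asymp\ln n$. Hence $\ell_n\sim\ln\ln n$, and \eqref{bdd} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tunb}]
With $u=(1+\gamma_1)\theta^{-1}\ln\tau$, formula \eqref{Kexp} gives $K_{n,\theta}(\tau)\asymp nL(u)/(1+\gamma_1)$, and \ref{Cid} holds. For $s>0$ and $u\ge1/s$,
\[
|L'(u)|\le sL(u)+se^{-us},\qquad L(u)\ge\PP(W\le s/2)e^{-us/2}.
\]
Therefore $L'(u)/L(u)\to0$. By \eqref{Kexp} and the convexity of $L$, we have $K_{n,\theta}(\tau)-K_{n,\theta}(2\tau)\le Cn|L'(u)|$. This proves the first part of \ref{Cslow}. We also get $\ln L(u)=o(u)$, and the choice $\tau=n^{1/(2a_1)}$ yields $1/n\le\psi_n\le n^{-1+o(1)}$.

For (i) and (ii), put $u_n(a)=\frac{1+\gamma_1}{2a\theta}\ln n$ and define $\tau$ by
\begin{equation}\label{choice}
\tau^{2a}=\frac{nL(u_n(a))}{(1+\gamma_1)x}.
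\end{equation}

(i) Let $\chi(u)=-uL'(u)/L(u)$, and let $\EE_u$ be the expectation under the law of $W$ tilted by $e^{-uW}/L(u)$. Under this law, $Y=\ln(uW)$ has density proportional to
\[
\exp\big(-e^y-(y-\mu-\ln u)^2/(2\sigma^2)\big),
\]
and $\chi(u)=\EE_ue^Y$. The derivative of the density integrates to zero, which gives
\[
\sigma^2\chi(u)=\mu+\ln u-\EE_uY .
\]
These densities form an exponential family with natural parameter $(\mu+\ln u)/\sigma^2$, so $\EE_uY$ increases with $u$. In particular it is bounded below for $u\ge1$, and $\chi(u)=O(\ln u)$. Jensen's inequality then gives $\EE_uY\le\ln\chi(u)\le\ln\ln u+O(1)$. We conclude that $\chi(u)\sim\sigma^{-2}\ln u$. Integrating, we obtain $\ln L(u)\sim-\ln^2u/(2\sigma^2)$.

For the threshold \eqref{choice} we thus have $u=u_n(a)+O((\ln\ln n)^2)$. Since $(\ln L)'(u)=O(u^{-1}\ln u)$, it follows that $L(u)\sim L(u_n(a))$. By \eqref{between},
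\[
\varphi_n(a,\theta,x)\asymp\frac{(1+\gamma_1)x}{nL(u_n(a))},
\]
with $\sim$ in place of $\asymp$ if $c_2=1$. Consequently,
\[
\ln Q=\int_{u_n(a_2)}^{u_n(a_1)}\chi(u)\frac{du}{u}+O(1)\sim\frac{\ln(a_2/a_1)}{\sigma^2}\ln\ln n .
\]
Hence $\ell_n\sim\ln\ln\ln n$ uniformly in $\theta$. This gives the second part of \ref{Cslow} and \eqref{gauss}.

(ii) Here $L(u)=\int_0^\infty e^{-y}\PP(W\le y/u)\,dy\asymp u^{-\nu}$ as $u\to\infty$. For the threshold \eqref{choice} we have $u\asymp\ln n$, so \eqref{between} gives $\varphi_n(a,\theta,x)\asymp x(\ln n)^\nu/n$. Hence $Q$ and $\ell_n$ are bounded, and $\psi_n\asymp(\ln n)^\nu/n$.
\end{proof}

\end{document}
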